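# Minimax Rates for Sparse Wasserstein Barycenters and Equal-Weight Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the estimation of a Wasserstein barycenter with $N$ atoms when each of $L$ unknown distributions on the unit ball of $\mathbb R^d$ is observed through $n$ samples. The atoms carry either free or equal weights, and equal-weight quantization is the case $L=1$. The empirical barycenter is known to have excess risk $O(\sqrt{N/n})$, but the optimal dependence on $N$ has remained open. For fixed $L$, we show that the minimax excess risk has order $\min\{N,n\}^{1/2-2/d}n^{-1/2}$ when $d\ge5$, and order $n^{-1/2}$ uniformly in $N$ when $d=2,3$. When $d=4$, it has order $n^{-1/2}$ up to one logarithmic factor. On the line, the rate is $n^{-1/2}$ for free weights and $\min\{N/n,n^{-1/2}\}$ for equal weights. The empirical barycenter attains all of these rates. We further show that, although the total sample size is $nL$, no estimator improves on them by more than a factor of order $\log(2L)$, or $\log^2(2L)$ for equal weights on the line.

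## 1 Introduction

Wasserstein barycenters [1] are a standard way of averaging probability distributions. Their applications range from texture synthesis [21] to the aggregation of posterior distributions [23]. In practice the input distributions are known through samples, and the barycenter is sought among measures with a prescribed number $N$ of atoms [10]. The weights of the atoms are either optimized or fixed at $1/N$. With a single input distribution, the second choice gives equal-weight quantization, the population version of balanced $k$-means [8, 24].

More atoms give a better approximation of the barycenter, at the price of more parameters. Portales, Pauwels and Cazelles [20] proved that the empirical $N$-atom barycenter has excess risk $O(\sqrt{N/n})$, where $n$ is the sample size per input. This bound leaves two questions. How must the error depend on $N$? And can another estimator profit from having many inputs? In this paper, we answer both for the quadratic cost.

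For ordinary $k$-means, the first question goes back to Bartlett, Linder and Lugosi [4] and was recently settled in [25]. That theory does not apply here. A $k$-means estimator reports only locations, and each point is then served by its nearest center. A barycenter estimator also commits to weights, so a small error in mass may have to travel a long distance. Moreover, the inputs need not be close to their barycenter, and the optimal cost need not decrease to zero with $N$. The rates turn out to differ as well. For $d\le3$ the $k$-means risk decreases polynomially in $N$, whereas the barycenter risk does not.

### 1.1 Our Contributions

Our first contribution is a deviation bound for the empirical transport cost that holds uniformly over all targets with $N$ atoms. Theorem 3.1 replaces the factor $\sqrt N$ by $\min\{N,n\}^{1/2-2/d}$ for $d\ge5$, with no logarithmic loss. Corollary 3.1 transfers it to the empirical barycenter under any closed constraint on the locations and weights.

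Our second contribution is a lower bound for all estimators, with free or equal weights. Theorem 3.2 matches the upper bound for fixed $L$ and $d\ne4$, and it loses only a factor $\log(2L)$ as $L$ grows. Thus the risk is governed by the sample size of a single input.

Our third contribution concerns the one exceptional case. Theorem 3.3 shows that equal weights on the line admit the faster rate $N/n$ when $N\le\sqrt n$.

The key step in the upper bound is a rounding lemma. Near any given convex function, the pieces of a max-affine function can be rounded to a dictionary of $O(\varepsilon^{-d/2})$ affine functions. The lower bound uses distributions on the corners of small squares. Each square offers two competing placements of atoms, and moment matching hides which placement is better.

### 1.2 Related Work

**Empirical optimal transport.** Chizat et al. [9] bounded the error of the empirical quadratic cost using Bronshtein's entropy estimate for convex functions [6]. Their argument is uniform in the target, and it already gives Theorem 3.1 when $d\le3$ or $N\ge n$. Manole and Niles-Weed [19] treated more general costs. For finitely supported targets, root-$n$ bounds with constants growing at least as $\sqrt N$ appear in [11, 13, 20]. The new range of Theorem 3.1 is $d\ge4$ and $N<n$.

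Combining Bronshtein's estimate with parameter counting loses a power of $\log N$ in this range. The pseudo-dimension does not help, since it has order $N\log N$ for maxima of $N$ affine functions when $d\ge4$ [3]. Our rounding lemma resembles the coverings by Macbeath regions used in polytope approximation [2]. Its proof borrows Klartag's volume argument for the logarithmic Laplace transform [15].

**Statistical analysis of barycenters and quantizers.** The minimax risk of $k$-means with $N$ centers has order $N^{-2/d}\min\{1,\sqrt{N/n}\}$ in fixed dimension [4, 25]. For one input and free weights, our lower bound follows from the packing argument of Singh and Póczos [22]. That argument covers neither equal weights nor a growing number of inputs.

Heinemann, Munk and Zemel [12] analyzed barycenters of resampled measures, and Le Gouic et al. [17] studied the model in which whole measures are sampled and observed exactly. One-dimensional barycenters without a support constraint are studied in [5, 26]. The lower bounds of [26] apply moment matching to two-atom measures, a family that we also use on the line. The moment matching method is due to Lepski, Nemirovski and Spokoiny [18]; see also [7].

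Section 2 fixes the setting, and Section 3 states the results. Section 4 derives them from five lemmas, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Preliminaries

In this section, we recall three facts about the Wasserstein distance and define the minimax risk.

### 2.1 The Wasserstein Distance

For finite measures $\mu,\nu$ of equal mass, $W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2\,d\gamma$ over their couplings $\gamma$. If $\nu=\sum_r w_r\delta_{y_r}$, Kantorovich duality gives

$$
W_2^2(\mu,\nu)=\int|x|^2d\mu+\sum_rw_r|y_r|^2-2\inf_{(b_r)}\Big\{\int\max_r\big(\langle x,y_r\rangle-b_r\big)\,d\mu+\sum_rw_rb_r\Big\}.\tag{2.1}
$$

For measures of mass $m$ on the line, with quantile functions $Q_\mu,Q_\nu$,

$$
W_2^2(\mu,\nu)=\int_0^m(Q_\mu-Q_\nu)^2 .\tag{2.2}
$$

Finally, if $\mu,\mu',\nu$ have equal mass and lie in a set of squared diameter $D$, then

$$
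|W_2^2(\mu,\nu)-W_2^2(\mu',\nu)|\le \tfrac D2\,\|\mu-\mu'\|_1.\tag{2.3}
$$

To see this, keep the part of an optimal coupling that leaves $\mu\wedge\mu'$ and complete it arbitrarily.

### 2.2 Problem Setup

Let $B$ be the closed unit ball of $\mathbb R^d$. Write $\mathcal D_N$ for the probability measures on $B$ with at most $N$ atoms. Write $\mathcal E_N\subset\mathcal D_N$ for those of the form $N^{-1}\sum_{r=1}^N\delta_{y_r}$, where locations may repeat. For probability measures $P=(P_1,\dots,P_L)$ on $B$, define

$$
F_P(\nu)=\frac1L\sum_{l=1}^LW_2^2(P_l,\nu).
$$

We observe $n$ samples from each $P_l$, all independent. For a class $\mathcal C\subset\mathcal D_N$, the minimax excess risk is

$$
\mathcal R_{n,L}(\mathcal C)=\inf_{\hat\nu}\sup_P\Big\{\mathbb E F_P(\hat\nu)-\inf_{\nu\in\mathcal C}F_P(\nu)\Big\},
$$

where $\hat\nu$ ranges over possibly randomized estimators with values in $\mathcal C$.

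**Notation and constants.** The positive constants $c,C$ depend only on $d$ unless stated otherwise, and may differ from line to line. We write $u_+=\max\{u,0\}$ and

$$
\rho_d(N,n)=\frac{(N\wedge n)^{(1/2-2/d)_+}}{\sqrt n},\qquad 
\Lambda_d(N,n)=\begin{cases}\log\big(2(N\wedge n)\big),&d=4,\\ 1,&d\ne4.\end{cases}
$$

## 3 Main Results

In this section, we first bound the risk of the empirical barycenter. We then give the minimax lower bounds and treat equal weights on the line.

### 3.1 The Empirical Barycenter

Let $\hat P=(\hat P_1,\dots,\hat P_L)$ be the empirical measures. Given a nonempty weakly closed class $\mathcal C\subset\mathcal D_N$, the *empirical barycenter* is any measurable minimizer of $F_{\hat P}$ over $\mathcal C$. Its analysis rests on the following bound.

**Theorem 3.1.** *Let $\mu$ be a probability measure on $B$, and let $\hat\mu$ be the empirical measure of $n$ independent samples from it. For all $d,N,n\ge1$,*

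$$
\mathbb E\sup_{\nu\in\mathcal D_N}\big|W_2^2(\hat\mu,\nu)-W_2^2(\mu,\nu)\big|\le C\,\Lambda_d(N,n)\,\rho_d(N,n).
$$

The excess risk of an empirical minimizer is at most $2\sup_{\mathcal C}|F_{\hat P}-F_P|$. Averaging Theorem 3.1 over the inputs gives the next corollary.

**Corollary 3.1.** *For every $L\ge1$, every $P$ and every class $\mathcal C$ as above, the empirical barycenter has expected excess risk at most $C\Lambda_d(N,n)\rho_d(N,n)$.*

### 3.2 Minimax Lower Bounds

**Theorem 3.2.** *Let $N\ge6$ and $n,L\ge1$. Suppose that $\mathcal C=\mathcal D_N$ and $d\ge1$, or that $\mathcal C=\mathcal E_N$ and $d\ge2$. Then, for an absolute constant $c>0$,*

$$
\mathcal R_{n,L}(\mathcal C)\ge \frac{c\,\rho_d(N,n)}{\log(2L)}.
$$

For $d\ge5$ and fixed $L$, a small excess risk $\varepsilon$ is therefore attainable with order $\min\{N^{1-4/d}\varepsilon^{-2},\varepsilon^{-d/2}\}$ samples per input, and not with fewer.

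### 3.3 Equal Weights on the Line

In dimension one, the equal-weight problem is a convex problem in the quantile function, and a faster rate becomes possible.

**Theorem 3.3.** *Let $d=1$, $N\ge6$ and $n,L\ge1$. Then*

$$
\frac{c}{\log^2(2L)}\min\Big\{\frac Nn,\frac1{\sqrt n}\Big\}\le\mathcal R_{n,L}(\mathcal E_N)\le C\min\Big\{\frac Nn,\frac1{\sqrt n}\Big\},
$$

*and the empirical barycenter attains the upper bound.*

For fixed $L$, the order of the minimax risk is thus as follows.

| Dimension | Free weights | Equal weights |
|---|---|---|
| $d=1$ | $n^{-1/2}$ | $\min\{N/n,\,n^{-1/2}\}$ |
| $d=2,3$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $d=4$ | $n^{-1/2}$, up to a factor $\Lambda_4$ | $n^{-1/2}$, up to a factor $\Lambda_4$ |
| $d\ge5$ | $(N\wedge n)^{1/2-2/d}n^{-1/2}$ | $(N\wedge n)^{1/2-2/d}n^{-1/2}$ |

## 4 Proof Outlines

In this section, we derive the three theorems from lemmas whose proofs are in Appendix A.

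### 4.1 Analysis of the Uniform Deviation

Let $\Phi_N$ be the class of functions on $B$ that vanish at the origin and are maxima of at most $N$ affine functions with slopes in $B$. By (2.1),

$$
\sup_{\nu\in\mathcal D_N}\big|W_2^2(\hat\mu,\nu)-W_2^2(\mu,\nu)\big|\le\Big|\int|x|^2\,d(\hat\mu-\mu)\Big|+2\sup_{\varphi\in\Phi_N}\Big|\int\varphi\,d(\hat\mu-\mu)\Big|.\tag{4.1}
$$

The first term has expectation at most $n^{-1/2}$. To cover $\Phi_N$, we use the fact that an affine piece needs to be accurate only where it is close to the maximum.

**Lemma 4.1.** *Let $\psi$ be a continuous convex function on $B$, and let $0<\varepsilon\le1$. There is a set $\mathcal A$ of at most $C\varepsilon^{-d/2}$ affine functions with the following property. If $a$ is affine, has slope in $B$, and satisfies $|\max_B(a-\psi)|\le\varepsilon$, then some $a'\in\mathcal A$ satisfies*

$$
|a'-a|\le\tfrac1{12}(\psi-a+2\varepsilon)\quad\text{on }B.
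$$

Applying this lemma at successive scales gives an entropy bound with no factor $\log N$. Let $\mathcal N(\varepsilon)$ be the covering number of $\Phi_N$ in the supremum norm, with centers in $\Phi_N$.

**Lemma 4.2.** *For $0<\varepsilon\le1$ and $0<\theta\le1$, we have $\log\mathcal N(\varepsilon)\le C_{d,\theta}\,N^{1-\theta}\varepsilon^{-\theta d/2}$.*

The class $\Phi_N$ contains zero and is bounded by one. By symmetrization and Dudley's chaining [16], for every $\alpha\in[0,1]$ the second term in (4.1) has expectation at most

$$
C\alpha+\frac C{\sqrt n}\int_\alpha^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon .
$$

With $\theta=1$, the integrand is at most $C\varepsilon^{-d/4}$. This gives the theorem for $d\le3$ with $\alpha=0$, and for $d\ge4$ and $N\ge n$ with $\alpha=n^{-2/d}$.

For $d\ge4$ and $N<n$, take $\alpha=0$ and use $\theta=2/d$ below $\varepsilon_0=N^{-2/d}$. The integral is then at most

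$$
CN^{1/2-1/d}\int_0^{\varepsilon_0}\varepsilon^{-1/2}d\varepsilon+C\int_{\varepsilon_0}^1\varepsilon^{-d/4}d\varepsilon\le C\Lambda_d(N,n)N^{1/2-2/d}.
$$

This proves Theorem 3.1.

### 4.2 Analysis of the Minimax Lower Bound

We prove Theorem 3.2 here for $d\ge2$. The case $d=1$ is treated in Section 4.3.

Put $M=1$ if $d\le4$ and $M=\min\{\lfloor N/6\rfloor,n\}$ otherwise, and let $h=M^{-1/d}/24$. By a volume comparison, $B/2$ contains points $c_1,\dots,c_M$ at mutual distance at least $12h$. Identify $\mathbb R^2$ with the span of the coordinate vectors $e_1,e_2$, and let $S=[-1,1]^2$ and $\Omega=\{-1,1\}^2$. The squares $c_j+hS$ lie in $B$.

We choose masses $\mu_j(x)$, for $j\le M$ and $x\in\Omega$, that sum to one. They are of one of two types:

- *integer masses*, $\mu_j(x)=k_{j,x}/N$;
- *half-integer masses*, $\mu_j(x)=(k_{j,x}+\frac12)/N$.

In both cases, the $k_{j,x}$ are nonnegative integers that differ from one another by at most one. Hence $\mu_j(x)\ge\frac1{4M}-\frac1N\ge\frac1{12M}$, and $m_j=\mu_j(\Omega)$ is a multiple of $1/N$. Set

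$$
b=\frac1{48\sqrt{Mn}},\qquad K=\lceil\log_2(256L)\rceil,\qquad\tau_*=\frac b{512K}.
$$

For $t=(t^{(1)},t^{(2)})\in[-b,b]^2$, define $\mu_{j,t}(x)=\mu_j(x)+\langle x,t\rangle$. This measure has mass $m_j$, and $\mu_{j,t}(x)\ge1/(24M)$ because $M\le n$. For $\mathbf t=(t_1,\dots,t_M)$, let $P_{\mathbf t}$ put mass $\mu_{j,t_j}(x)$ at $c_j+hx$.

Since $\sum_x\langle x,t\rangle^2=4|t|^2$, we have $\|\mu_{j,t}-\mu_{j,t'}\|_1\le4|t-t'|$. By (2.3), the map $t\mapsto W_2^2(\mu_{j,t},\xi)$ is $16$-Lipschitz for every measure $\xi$ of mass $m_j$ on $S$.

We first separate the squares. Let $V_1,\dots,V_M$ be a Voronoi partition for the points $c_j$. Given a probability measure $\nu$ on $B$, put $w_j=\nu(V_j)$. Map $\nu|_{V_j}$ by $y\mapsto(y-c_j)/h$, project onto $S$, and rescale to mass $m_j$. Call the result $\nu_j$, with $\nu_j=m_j\delta_0$ if $w_j=0$. Define

$$
\ell_j(\nu;t)=\max\big\{W_2^2(\mu_{j,t},\nu_j),\ 8|w_j-m_j|\big\},
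$$

which is again $16$-Lipschitz in $t$.

**Lemma 4.3.** *For all $\nu$ and $\mathbf t$, we have $W_2^2(P_{\mathbf t},\nu)\ge h^2\sum_j\ell_j(\nu;t_j)$.*

Next, fix $0<\tau\le\tau_*$ and let $T=\{\pm\tau e_1,\pm\tau e_2\}$. For a function $g$ of $t$, write $\operatorname{av}g$ for its average over $T$. The following lemma shows that knowing the axis of the perturbation lowers the cost in a square by at least $\tau$, even when the sign is unknown.

**Lemma 4.4.** *Fix $j$, and let $\xi$ be a measure of mass $m_j$ on $S$.*

*(a) We have $\operatorname{av}W_2^2(\mu_{j,t},\xi)\ge6\tau$. For $i\in\{1,2\}$, form $\xi_j^i$ from $\mu_j$ by removing mass $\tau$ from each corner and adding mass $2\tau$ at each of $\pm e_{3-i}$. Then $W_2^2(\mu_{j,\pm\tau e_i},\xi_j^i)\le4\tau$.*

*(b) Suppose the masses are of half-integer type and $\tau\le1/(1000N)$. If $\xi$ is a sum of atoms of mass $1/N$, then $\operatorname{av}W_2^2(\mu_{j,t},\xi)\ge2/N+\tau$. Let $\xi_j^i$ have mass $k_{j,x}/N$ at each corner $x$ and mass $1/N$ at each of $\pm e_{3-i}$. Then $W_2^2(\mu_{j,\pm\tau e_i},\xi_j^i)\le2/N$.*

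Finally, we construct a prior under which all inputs share the axis in each square, while the data reveal almost nothing about it.

**Lemma 4.5.** *There are random variables $\omega_j\in\{1,2\}$, $\sigma_{lj}\in\{\pm\tau e_{\omega_j}\}$ and $t_{lj}\in[-b,b]^2$, for $l\le L$ and $j\le M$, with the following properties. If the $l$-th sample is drawn from $P_{\mathbf t_l}$, where $\mathbf t_l=(t_{lj})_j$, then for all $l,j$:*

1. *$\sigma_{lj}$ is uniform on $T$;*
2. *$\mathbb E|t_{lj}-\sigma_{lj}|\le\tau/128$;*
3. *given any value of $\sigma_{lj}$, the law of the whole data set is within total variation distance $1/128$ of its unconditional law.*

Let $g$ be a $16$-Lipschitz function on $[-b,b]^2$ that may depend on the data. Replacing $t_{lj}$ by $\sigma_{lj}$ changes $\mathbb Eg(t_{lj})$ by at most $\tau/8$. For each $s\in T$, the variable $g(s)-g(0)$ lies in an interval of length $32\tau$, so conditioning on $\sigma_{lj}=s$ changes its mean by at most $\tau/4$. Therefore

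$$
\mathbb E\,g(t_{lj})\ge\mathbb E\operatorname{av}g-\tfrac38\tau.\tag{4.2}
$$

We now choose the masses, the parameter $\tau$ and a reference value $v$.

| Case | Masses | $\tau$ | Lemma 4.4 | $v$ |
|---|---|---|---|---|
| $\mathcal C=\mathcal D_N$ | integer | $\tau_*$ | (a) | $4\tau$ |
| $\mathcal C=\mathcal E_N$, $\tau_*\ge1/N$ | integer | $\lfloor N\tau_*\rfloor/N$ | (a) | $4\tau$ |
| $\mathcal C=\mathcal E_N$, $\tau_*<1/N$ | half-integer | $\tau_*/1000$ | (b) | $2/N$ |

In each case, $\operatorname{av}\ell_j(\nu;\cdot)\ge v+\tau$ for all $\nu\in\mathcal C$ and all $j$. In the first two cases this follows from part (a). In the third, part (b) applies if $w_j=m_j$, and otherwise $\ell_j\ge8/N$. Lemma 4.3 and (4.2) now show that every estimator satisfies

$$
\mathbb EF_P(\hat\nu)\ge h^2M\big(v+\tfrac58\tau\big)
$$

under the prior.

For comparison, let $\nu_\omega$ place a scaled copy of $\xi_j^{\omega_j}$ on the $j$-th square. It has at most $6M\le N$ distinct atoms, and in the last two cases their masses are multiples of $1/N$. Thus $\nu_\omega\in\mathcal C$. Transporting within each square and using property 2 of the prior, we obtain

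$$
\mathbb EF_P(\nu_\omega)\le h^2M\big(v+\tfrac18\tau\big).
$$

Since $\tau\ge\tau_*/1000$ in all cases, subtraction gives

$$
\mathcal R_{n,L}(\mathcal C)\ge\frac{h^2M\tau}2\ge\frac{c\,M^{1/2-2/d}}{\sqrt n\,\log(2L)}
$$

with an absolute constant. We have $M=1$ for $d\le4$ and $M\ge(N\wedge n)/12$ for $d\ge5$, so Theorem 3.2 follows for $d\ge2$.

### 4.3 Analysis on the Line

For the lower bounds, take $M=1$ with integer masses and drop the index $j$. Let $P_t$ now be the first marginal of $\mu_t$. It is supported on $\{-1,1\}$ and has mass $a-2t^{(1)}$ at $-1$, where $a\ge1/6$ is a multiple of $1/N$. Samples from $P_t$ are functions of the planar samples, so Lemma 4.5 and (4.2) remain valid. We take $\tau=\tau_*$.

**Free weights.** Inequality (A.3) below gives $\operatorname{av}W_2^2(P_t,\nu)\ge3\tau$ for every $\nu$. By (4.2), every estimator satisfies $\mathbb EF_P(\hat\nu)\ge3\tau-\frac38\tau$.

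The first marginal of the measure $\xi^\omega$ in Lemma 4.4(a) belongs to $\mathcal D_N$. Its cost against $P_{\sigma_l}$ is at most $4\tau$ if $\omega=1$, and is zero if $\omega=2$. Its expected objective is therefore at most $2\tau+\frac18\tau$. Hence $\mathcal R_{n,L}(\mathcal D_N)\ge\tau/2$, which completes the proof of Theorem 3.2.

**Equal weights.** Let $\bar Q=L^{-1}\sum_lQ_{P_l}$. Let $\Pi$ average a function over each cell $((r-1)/N,r/N)$, as in the description of optimal equal-weight approximations in [24]. By (2.2), $F_P(\nu)$ equals $\|Q_\nu-\bar Q\|_2^2$ plus a term not depending on $\nu$. Since $\Pi\bar Q$ is the quantile function of a member of $\mathcal E_N$, orthogonality gives

$$
F_P(\nu)-\min_{\mathcal E_N}F_P=\|Q_\nu-\Pi\bar Q\|_2^2,\qquad\nu\in\mathcal E_N.\tag{4.3}
$$

In particular, the empirical barycenter has quantile function $L^{-1}\sum_l\Pi Q_{\hat P_l}$.

We have $\|\Pi f\|_2^2\le N\|f\|_1^2$ for every $f$. Moreover, $\|Q_{\hat P_l}-Q_{P_l}\|_1$ equals the $L^1$ distance between the two distribution functions on $[-1,1]$, so its second moment is at most $1/n$. By convexity, the expected excess risk is at most $N/n$. Together with Corollary 3.1, this gives the upper bound in Theorem 3.3.

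For the lower bound, let $w=\lceil2N\tau\rceil/N\le a$ and $J=(a-w,a)$. Define

$$
\vartheta=\frac14\int_J(\bar Q+1)=\frac1L\sum_l\min\Big\{(t_l^{(1)})_+,\frac w2\Big\},\qquad\hat\vartheta=\frac14\int_J(Q_{\hat\nu}+1).
$$

The interval $J$ is a union of cells. By (4.3) and the Cauchy–Schwarz inequality, the excess risk is at least $16(\hat\vartheta-\vartheta)^2/w$.

Let $\vartheta^\circ=L^{-1}\sum_l(\sigma_l^{(1)})_+\in[0,\tau]$. Since $w\ge2\tau$, we have $\mathbb E|\vartheta-\vartheta^\circ|\le\tau/128$. The variable $\vartheta^\circ$ has mean $\tau/2$ given $\omega=1$ and vanishes given $\omega=2$.

Clipping $\hat\vartheta$ to $[0,\tau]$ can only bring it closer to $\vartheta^\circ$. By property 3, the conditional means of the clipped variable given $\omega=1$ and $\omega=2$ differ by at most $\tau/64$. Hence

$$
\mathbb E|\hat\vartheta-\vartheta|\ge\frac12\Big(\frac\tau2-\frac\tau{64}\Big)-\frac\tau{128}\ge\frac\tau8 .
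$$

Since $w\le2\tau+1/N$, the expected excess risk is at least $\tau^2/(4w)\ge c\min\{\tau,N\tau^2\}$. This proves Theorem 3.3.

## 5 Conclusions

In this paper, we have determined how the statistical cost of a Wasserstein barycenter depends on its number of atoms. For a fixed number of inputs, the empirical barycenter is minimax optimal up to constants in every dimension other than four, with free or equal weights. Additional atoms do not change the order of the risk in dimensions two and three. From dimension five on, they cost a factor $N^{1/2-2/d}$ until $N$ reaches $n$.

Two logarithmic gaps remain. We have not decided whether the factor $\log(2(N\wedge n))$ is needed in dimension four. We have also not decided whether an estimator can gain the logarithmic factor in $L$ that our lower bounds allow.

## A Omitted Proofs of Section 4

### A.1 Proof of Lemma 4.1

For $y\in\mathbb R^d$, let

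$$
g_y(x)=\psi(x)-\langle x,y\rangle-\min_{x'\in B}\big(\psi(x')-\langle x',y\rangle\big).
$$

Let $\pi_y$ be the log-concave probability measure on $B$ with density proportional to $e^{-g_y/\varepsilon}$. Denote its mean by $\bar x_y$ and its covariance by $\Sigma_y$. Put

$$
A_y=I+\Sigma_y/\varepsilon,\qquad\|v\|_y^2=v^\top A_yv/\varepsilon .
$$

In the coordinates $\Sigma_y^{-1/2}(x-\bar x_y)$, the measure $\pi_{y+v}$ is the exponential tilt of $\pi_y$ by the vector $\Sigma_y^{1/2}v/\varepsilon$, whose length is at most $\|v\|_y$. The two parts of Lemma B.1 give

$$
|\langle v,x-\bar x_y\rangle|\le C_1\|v\|_y\big(g_y(x)+\varepsilon\big)\quad\text{for }x\in B,\tag{A.1}
$$

$$
\tfrac12A_y\preceq A_{y+v}\preceq2A_y\quad\text{if }\|v\|_y\le\kappa_0,\tag{A.2}
$$

where $C_1$ and $\kappa_0\le1$ depend only on $d$.

We first cover the slopes. The map $y\mapsto y+\bar x_y$ is the gradient of the strongly convex function

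$$
\tfrac12|y|^2+\varepsilon\log\int_Be^{(\langle x,y\rangle-\psi(x))/\varepsilon}dx .
$$

It is therefore injective. Its Jacobian matrix is $A_y$, and it maps $2B$ into $3B$. Hence $\int_{2B}\det A_y\,dy\le\operatorname{vol}(3B)$, and the Cauchy–Schwarz inequality gives $\int_{2B}\sqrt{\det A_y}\,dy\le C$.

Let $\kappa=\min\{\kappa_0,1/(72C_1)\}$. For $y\in B$, the ellipsoid $E_y=\{y+v:\|v\|_y\le\kappa\}$ lies in $2B$ and has volume $c\,\varepsilon^{d/2}/\sqrt{\det A_y}$. By (A.2), $\int_{E_y}\sqrt{\det A_z}\,dz\ge c\,\varepsilon^{d/2}$. A maximal disjoint family $(E_{y_i})$ thus has at most $C\varepsilon^{-d/2}$ members.

For any $y\in B$, maximality gives an index $i$ and a point $z\in E_y\cap E_{y_i}$. Applying (A.2) twice, we get $\|\cdot\|_y\le\sqrt2\|\cdot\|_z\le2\|\cdot\|_{y_i}$. It follows that $\|y_i-y\|_y\le3\kappa$.

Now let $a$ be as in the statement, with slope $y$, and choose $y_i$ as above. Put $D=\psi-a+2\varepsilon$. Then $\min_BD\in[\varepsilon,3\varepsilon]$ and $g_y=D-\min_BD\le D-\varepsilon$. The affine function

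$$
\tilde a(x)=a(x)+\langle y_i-y,x-\bar x_y\rangle
$$

has slope $y_i$, and (A.1) gives $|\tilde a-a|\le D/24$.

Consequently $\min_B(\psi-\tilde a+2\varepsilon)\in[0,4\varepsilon]$. The intercept of $\tilde a$ therefore lies in an interval of length $4\varepsilon$ that depends only on $\psi$, $\varepsilon$ and $y_i$. Round it to a grid of mesh $\varepsilon/24$ in that interval. This adds an error of at most $\varepsilon/24\le D/24$ and uses at most $97$ intercepts per slope. The resulting affine functions form the set $\mathcal A$. ∎

### A.2 Proof of Lemma 4.2

Fix $\psi\in\Phi_N$. Let $\mathcal A$ be the set from Lemma 4.1, and let $G\le C\varepsilon^{-d/2}$ be its size. Suppose $\varphi=\max_ra_r\in\Phi_N$ satisfies $\|\varphi-\psi\|_\infty\le\varepsilon$.

Discard the pieces that attain the maximum nowhere on $B$. Each remaining piece satisfies $|\max_B(a_r-\psi)|\le\varepsilon$, so some $a_r'\in\mathcal A$ obeys

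$$
|a_r'-a_r|\le\tfrac1{12}(\varphi-a_r+3\varepsilon).
$$

Since $a_r\le\varphi$, this gives $a_r'\le\varphi+\varepsilon/4$ everywhere. It also gives $a_r'\ge\varphi-\varepsilon/4$ wherever $a_r=\varphi$. Hence $\|\max_ra_r'-\varphi\|_\infty\le\varepsilon/4$.

The function $\max_ra_r'$ is determined by a subset of $\mathcal A$ of size at most $N$. The $\varepsilon$-ball around $\psi$ in $\Phi_N$ therefore splits into at most $\sum_{i\le N}\binom Gi$ sets of diameter at most $\varepsilon/2$. This sum equals $2^G$ if $G\le N$, and is at most $(eG/N)^N$ otherwise. In both cases,

$$
\log\mathcal N(\varepsilon/2)-\log\mathcal N(\varepsilon)\le3N\log(1+G/N)\le\frac3\theta\,N^{1-\theta}G^\theta .
$$

We have $\mathcal N(1)=1$. Summing over dyadic values of $\varepsilon$ and using the monotonicity of $\mathcal N$ proves the lemma. ∎

### A.3 Proof of Lemma 4.3

Take an optimal coupling of $P_{\mathbf t}$ and $\nu$. Let $\gamma_j$ be its restriction to $(c_j+hS)\times V_j$, with mass $u_j$ and cost $h^2\Gamma_j$. The remaining mass equals both $\sum_j(m_j-u_j)$ and $\sum_j(w_j-u_j)$.

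A point outside $V_j$ is at distance at least $6h$ from $c_j$, and hence at least $4h$ from the $j$-th square. Therefore

$$
W_2^2(P_{\mathbf t},\nu)\ge h^2\sum_j\big[\Gamma_j+8(m_j-u_j)+8(w_j-u_j)\big].
$$

Since $u_j\le\min\{m_j,w_j\}$, the $j$-th bracket is at least $8|w_j-m_j|$.

It remains to compare the bracket with $W_2^2(\mu_{j,t_j},\nu_j)$. If $w_j=0$, the bracket is $8m_j$ and the comparison is immediate. Otherwise, pass to the coordinates $(y-c_j)/h$, project the targets of $\gamma_j$ onto $S$, and multiply by $\min\{1,m_j/w_j\}$. The result is a partial coupling of $\mu_{j,t_j}$ and $\nu_j$ with cost at most $\Gamma_j$.

Its missing mass is $m_j-u_j$ if $w_j\le m_j$, and is $m_j(w_j-u_j)/w_j\le w_j-u_j$ otherwise. Completing the coupling costs at most $8$ per unit of mass, which proves the claim. ∎

### A.4 Proof of Lemma 4.4

We drop the index $j$. For both upper bounds, leave in place the mass that $\xi^i$ has at the corners. The remaining mass of $\mu_{\pm\tau e_i}$ moves a distance one, parallel to $e_i$, and exactly fills the atoms at $\pm e_{3-i}$. This mass is $4\tau$ in (a) and $2/N$ in (b).

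**Lower bound in (a).** Let $Q_t$ be the quantile function of the first marginal of $\mu_t$, and let $a=\mu(\{x^{(1)}=-1\})$. On the interval $(a-2\tau,a+2\tau)$, we have $Q_{\tau e_1}=1$ and $Q_{-\tau e_1}=-1$. At each point of this interval, $Q_{\tau e_2}$ and $Q_{-\tau e_2}$ share a value $s\in\{-1,1\}$. For every real $q$,

$$
\tfrac14(q-1)^2+\tfrac14(q+1)^2+\tfrac12(q-s)^2=q^2-qs+1\ge\tfrac34 .
$$

Thus every quantile function $Q$ satisfies

$$
\operatorname{av}\int(Q-Q_t)^2\ge3\tau.\tag{A.3}
$$

The same holds for the second coordinate. A planar transport cost is at least the sum of the two marginal costs, so (a) follows from (2.2).

**Lower bound in (b).** Multiply all masses and $\tau$ by $N$. Then $\xi=\sum_r\delta_{y_r}$ and $\tau\le1/1000$. We must show that $g(t)=W_2^2(\mu_t,\xi)$ satisfies $\operatorname{av}g\ge2+\tau$.

Fix $t\in T$ and an optimal coupling. Let $\alpha_r$ be the probability measure on $\Omega$ that is sent to the $r$-th atom, and let $z_r$ be its mean. Put $p_{ri}=(1-|z_r^{(i)}|)/2\in[0,\frac12]$. The bias–variance decomposition gives

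$$
g(t)=\sum_{r,i}4p_{ri}(1-p_{ri})+\sum_r|y_r-z_r|^2.\tag{A.4}
$$

We record two constraints. Let $x_r$ be a corner nearest to $z_r$, so that $\|\alpha_r-\delta_{x_r}\|_1\le2(p_{r1}+p_{r2})$. The measure $\sum_r\delta_{x_r}$ has integer masses, whereas each of the four masses of $\mu_t=\sum_r\alpha_r$ is at distance $\frac12-\tau$ from the integers. Hence

$$
\sum_{r,i}p_{ri}\ge1-2\tau.\tag{A.5}
$$

Moreover, $\alpha_r(\{x^{(i)}=1\})$ equals $p_{ri}$ or $1-p_{ri}$, while $\mu_t(\{x^{(i)}=1\})\in\mathbb Z+2t^{(i)}$. So, for suitable signs,

$$
\sum_r\pm p_{ri}\in\mathbb Z+2t^{(i)},\qquad i=1,2.\tag{A.6}
$$

On $[0,\frac12]$ we have $4p(1-p)\ge2p+\operatorname{dist}(p,\{0,\frac12\})$. By (A.4) and (A.5),

$$
g(t)\ge2\sum_{r,i}p_{ri}+\Delta\ge2-4\tau+\Delta,\qquad\Delta=\sum_{r,i}\operatorname{dist}\big(p_{ri},\{0,\tfrac12\}\big)+\sum_r|y_r-z_r|^2 .
$$

If $g(t)\ge2+16\tau$ for some $t\in T$, this already gives $\operatorname{av}g\ge2+\tau$. We may therefore assume that $\Delta<20\tau$ and $\sum_{r,i}p_{ri}<1+8\tau$ for all four values of $t$.

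Call a pair $(r,i)$ *split* if $p_{ri}\ge1/4$. Half the number of split pairs is within $20\tau$ of $\sum_{r,i}p_{ri}$, so there are exactly two of them. By (A.6), each coordinate $i$ has an even number of split pairs, so both belong to the same coordinate.

A split pair has $|z_r^{(i)}|\le40\tau$, and any other pair has $|z_r^{(i)}|\ge1-40\tau$. Since $|y_r-z_r|<\sqrt{20\tau}<1/4$, a pair is split exactly when $|y_r^{(i)}|<1/2$. The split pairs are thus determined by $\xi$ and are the same for all $t\in T$. By symmetry, suppose that both have $i=2$.

Let $E\le20\tau$ be the sum of $p_{ri}$ over the pairs that are not split. Write the two split values as $\frac12-\delta_1$ and $\frac12-\delta_2$. By (A.5), $\delta_1+\delta_2\le E+2\tau\le22\tau$. Then (A.4) gives

$$
g(t)\ge2-4(22\tau)^2+3E\ge2-2\tau+3E .
$$

For $t=\pm\tau e_1$, relation (A.6) forces $E\ge\sum_rp_{r1}\ge2\tau$. Averaging over $T$ yields $\operatorname{av}g\ge2-2\tau+3\tau=2+\tau$. ∎

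### A.5 Proof of Lemma 4.5

Let $\beta=\tau/b\le1/(512K)$, and take $U,U'$ from Lemma B.2. Let the $\omega_j$ be uniform on $\{1,2\}$. For each $(l,j)$, draw copies $U_{lj},U'_{lj}$ of $U,U'$ and uniform signs $s_{lj},s'_{lj}$. All of these variables are independent. Set

$$
\sigma_{lj}=s_{lj}\tau e_{\omega_j},\qquad t_{lj}=b\big(s_{lj}U_{lj}\,e_{\omega_j}+s'_{lj}U'_{lj}\,e_{3-\omega_j}\big).
$$

Property 1 is immediate. Property 2 follows from $\mathbb E|t_{lj}-\sigma_{lj}|\le4bK\beta^2\le\tau/128$. For property 3, we bound the effects of $s_{lj}$ and $\omega_j$ separately.

Flipping $s_{lj}$ changes only the law of the $l$-th sample, and it moves $t_{lj}$ by $2bU_{lj}$. All corner masses are at least $1/(24M)$, so the $\chi^2$ divergence for one observation is at most $96M(2bU_{lj})^2$. By Pinsker's inequality, the total variation distance for $n$ observations is at most $2bU_{lj}\sqrt{48Mn}\le U_{lj}$. Its expectation is at most $2\beta\le1/256$. Thus the law of the data given $(\omega_j,s_{lj})$ is within $1/256$ of its law given $\omega_j$.

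To compare the two values of $\omega_j$, condition on the variables of all other squares. Given $\omega_j$, the $L$ samples are then independent. Fix $l$, and let $P^0$ be $P_{\mathbf t_l}$ with $t_{lj}$ replaced by zero. For $t_{lj}=t$, the likelihood ratio of the $l$-th sample with respect to $(P^0)^{\otimes n}$ is

$$
\prod_{i=1}^n\big(1+f_t(X_i)\big),
$$

where $f_t(c_j+hx)=\langle x,t\rangle/\mu_j(x)$ and $f_t$ vanishes on the other squares. Under $P^0$, the function $f_t$ has mean zero and $\|f_t\|_2^2\le48M|t|^2\le1/(24n)$.

Expand the product over subsets of $\{1,\dots,n\}$. Terms belonging to different subsets are orthogonal, and a term of order $k$ is a polynomial of degree $k$ in $t$. The laws of $t_{lj}$ given $\omega_j=1$ and $\omega_j=2$ have the same joint moments up to order $K$. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most

$$
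4\sum_{k>K}\binom nk(24n)^{-k}\le4^{-K}.
$$

Summing total variation distances over the $L$ samples gives at most $L2^{-K}\le1/256$. The bound persists after averaging over the other squares. Hence the law of the data given $\omega_j$ is within $1/256$ of its unconditional law, and property 3 follows. ∎

## B Technical Lemmas for Appendix A

**Lemma B.1.** *There are $C<\infty$ and $\kappa_0\in(0,1]$, depending only on $d$, with the following properties. Let $f$ be an upper semicontinuous log-concave density on $\mathbb R^d$ with mean zero and identity covariance.*

*(a) If $f(x)>0$, then $|x|\le C\big(1+\log(\sup f/f(x))\big)$.*

*(b) If $|\zeta|\le\kappa_0$, the density proportional to $e^{\langle\zeta,x\rangle}f(x)$ has covariance between $I/2$ and $2I$.*

*Proof.* Every such density satisfies $f(x)\le Ce^{-c|x|}$ for all $x$, with constants depending only on $d$ [14, Theorem 2]. By Markov's inequality, the ball of radius $\sqrt{2d}$ has probability at least $1/2$, so $\sup f\ge c$. These two bounds give (a).

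For $|\zeta|\le c/2$, the envelope and the inequality $|e^u-1|\le|u|e^{|u|}$ give

$$
\int(1+|x|^2)\,\big|e^{\langle\zeta,x\rangle}-1\big|\,f(x)\,dx\le C|\zeta|.
$$

The tilt therefore changes the total mass and the first two moments by at most $C|\zeta|$, which gives (b). ∎

**Lemma B.2.** *Let $K\ge2$ be an integer and $0<\beta\le1/(4K)$. There are random variables $U,U'$ in $[0,1]$ that have the same even moments up to order $K$ and satisfy*

$$
\mathbb E|U-\beta|\le2K\beta^2,\qquad\mathbb EU'\le2K\beta^2 .
$$

*Proof.* Let $q$ be an odd polynomial of degree less than $K$, and let $\|q\|$ be its supremum norm on $[-1,1]$. Bernstein's inequality $|q'(u)|\le K\|q\|/\sqrt{1-u^2}$ gives $|q(u)|\le2K|u|\,\|q\|$ for $|u|\le1/2$.

It follows that $\|q\|$ is attained on $J=[1/(4K),1]$, and that the functional $q\mapsto\beta q(\beta)$ has norm at most $2K\beta^2$ for the supremum norm on $J$. By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\lambda_0$ on $J$ with total variation at most $2K\beta^2$.

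Put $\lambda(du)=\lambda_0(du)/u$. Then $p(\beta)=\int p\,d\lambda$ for every even polynomial $p$ of degree at most $K$ with $p(0)=0$. Moreover, $\int u\,d|\lambda|\le2K\beta^2$ and $|\lambda|(J)\le8K^2\beta^2\le1/2$. With $Z=1+\lambda^-(J)$, let

$$
U\sim\frac{\delta_\beta+\lambda^-}Z,\qquad U'\sim\frac{\lambda^++(Z-\lambda^+(J))\,\delta_0}Z .
$$

These are probability laws with the required moments. The two expectation bounds follow from $Z\ge1$ and from $|u-\beta|\le u$ on $J$. ∎
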